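# Universally optimal designs for correlated observations: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette, Pepelyshev and Zhigljavsky gave a sufficient and a necessary condition for a design to be universally optimal for least squares estimation with correlated errors. We derive both by expanding a single quadratic form, without differentiation or convex optimization. The argument covers discontinuous and singular kernels. For singular kernels the necessary condition holds outside a set to which no design gives mass, and an example shows that this exception is unavoidable. For bounded kernels, the same expansion shows that the sufficient condition is also necessary in many models, including polynomial regression.

## 1. Linear models with correlated observations

### 1.1. Least squares estimation and approximate designs

Suppose that observations follow the linear regression model

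$$y(x)=\theta^Tf(x)+\varepsilon(x),\qquad x\in\mathcal X,$$

where $\mathcal X\subset\mathbb R^d$ is compact, $f=(f_1,\dots,f_m)^T$ is continuous with $f(x)\ne0$ for all $x$, and the errors are centred with covariance kernel $K$. A design is a probability measure $\xi$ on $\mathcal X$. Its least squares estimator (LSE) has covariance matrix

$$D(\xi)=M^{-1}(\xi)B(\xi,\xi)M^{-1}(\xi),$$

where

$$M(\xi)=\int ff^T\,d\xi,\qquad B(\xi,\xi)=\iint K(u,v)f(u)f^T(v)\,\xi(du)\,\xi(dv).$$

Let $\Xi$ be the set of designs for which $D$ is defined. We call $\xi\in\Xi$ *universally optimal* if $D(\eta)-D(\xi)$ is nonnegative definite for every $\eta\in\Xi$.

The map $D$ is in general not convex. Nevertheless, Dette, Pepelyshev and Zhigljavsky (2013a, Theorem 3.3; 2013b) showed that universal optimality is governed by the function

$$g_\xi(x)=\int K(x,u)f(u)\,\xi(du)-\Lambda f(x),\qquad \Lambda=B(\xi,\xi)M^{-1}(\xi).$$

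It is sufficient that $g_\xi\equiv0$. It is necessary that $g_\xi=\gamma f$ for a function $\gamma\ge0$ which vanishes on the support of $\xi$.

Their proof has two separate halves. For sufficiency they pass to vector-valued signed measures, show that the enlarged problem is convex, and apply an equivalence theorem. For necessity they differentiate $\Phi(D(\xi))$ for a general criterion $\Phi$, derive a first-order condition, rewrite it in terms of $g_\xi$, specialize it to $c$-optimality, and apply a lemma on pairs of vectors.

A shorter route to sufficiency is the Gauss–Markov characterization of the best linear unbiased estimator (BLUE) [see Grenander (1950), Näther (1985) and Dette, Pepelyshev and Zhigljavsky (2016, Theorem 2.2)]. This does not give necessity, because the LSE of a universally optimal design need not be the BLUE (Example 4.1). We know of no earlier proof of necessity other than the original one.

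Here we subtract $f^T(u)D(\xi)f(v)$ from the kernel. Universal optimality then becomes the nonnegativity of a quadratic form, and this form is *affine* in the direction of $\xi$, with slope determined by $g_\xi$. Each half of the theorem follows in a few lines.

Several ingredients have precedents.

- The last step of the sufficiency proof is the usual Gauss–Markov orthogonality argument.
- Splitting off a term $X\Gamma X^T$ from a covariance matrix is familiar from the comparison of the LSE with the BLUE [Rao (1967); see also Kruskal (1968)]. Related reduced kernels appear in Pronzato and Zhigljavsky (2018).
- Subtracting the candidate optimal value to clear a denominator is standard in fractional programming [Dinkelbach (1967)].
- The treatment of singular kernels follows classical potential theory [Frostman (1935), Fuglede (1960)].

No result from these works is used in the proofs.

Section 2 introduces the quadratic form and Section 3 proves the theorem. Section 4 gives examples and Section 5 a sharpening; neither is needed for the main proof.

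### 1.2. Kernels and admissible designs

We assume that $K:\mathcal X^2\to(-\infty,\infty]$ is symmetric, Borel measurable and bounded from below, and that it is finite and continuous off the diagonal. Positive definiteness means that

$$2\iint K\,d\mu\,d\nu\le\iint K\,d\mu\,d\mu+\iint K\,d\nu\,d\nu\tag{1.1}$$

for all finite positive measures $\mu,\nu$. This includes the kernels of Dette, Pepelyshev and Zhigljavsky (2013a, Section 2.2). For bounded kernels, (1.1) is the usual definition applied to $\mu-\nu$. Their singular kernels are increasing limits of bounded nonnegative covariance kernels, and so inherit (1.1) by monotone convergence.

Let $\mathcal M$ be the set of finite signed measures $\mu$ with $\iint K\,d|\mu|\,d|\mu|<\infty$. It is closed under multiplication by bounded Borel functions. By (1.1) it is a vector space on which $\iint K\,d\mu\,d\nu$ converges absolutely and $\iint K\,d\mu\,d\mu\ge0$. Since $|f|$ is bounded above and away from zero, $\Xi$ consists of the probability measures $\xi\in\mathcal M$ with $M(\xi)$ nonsingular.

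Call a Borel set *negligible* if it is null for every measure in $\mathcal M$. By Fubini's theorem, $g_\xi$ is defined outside a negligible set. If $K$ is finite, then $\mathcal M$ contains every point mass $\delta_x$, so only the empty set is negligible.

## 2. Optimal designs: a quadratic criterion

Fix $\xi\in\Xi$ and write $g=g_\xi$. Define

$$R(u,v)=K(u,v)-f^T(u)D(\xi)f(v),\qquad q(\mu)=\iint R\,d\mu\,d\mu\quad(\mu\in\mathcal M).$$

For a measure $\eta$ and $c\in\mathbb R^m$, let $\eta_c$ denote the signed measure $c^Tf(x)\,\eta(dx)$.

**Lemma 2.1.**

(i) *The design $\xi$ is universally optimal if and only if $q(\eta_c)\ge0$ for all $\eta\in\Xi$ and $c\in\mathbb R^m$.*

(ii) *For all $\mu\in\mathcal M$ and $c\in\mathbb R^m$,*

$$q(\mu+\xi_c)=q(\mu)+2\int c^Tg\,d\mu.\tag{2.1}$$

*Proof.* Since $\int f\,d\eta_c=M(\eta)c$ and $B(\eta,\eta)=M(\eta)D(\eta)M(\eta)$, we have

$$q(\eta_c)=c^TM(\eta)\,\big[D(\eta)-D(\xi)\big]\,M(\eta)c .$$

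This proves (i), because $M(\eta)$ is nonsingular. It also gives $q(\xi_c)=0$.

From $M(\xi)D(\xi)=\Lambda$ we get

$$\int R(x,u)f(u)\,\xi(du)=g(x).\tag{2.2}$$

So the cross term in the expansion of $q(\mu+\xi_c)$ is $2\int c^Tg\,d\mu$, which proves (ii). ∎

## 3. Universally optimal designs

### 3.1. Necessary and sufficient conditions

**Theorem 3.1** (Dette, Pepelyshev and Zhigljavsky). *Let $\xi\in\Xi$.*

(a) *If $g_\xi\equiv0$, then $\xi$ is universally optimal.*

(b) *If $\xi$ is universally optimal, then at every point $x$ outside a negligible set,*

$$g_\xi(x)=\gamma(x)f(x),\qquad\gamma(x)\ge0,\qquad\gamma(x)=0\ \text{ if } x\in\operatorname{supp}\xi .$$

*There are no exceptional points if $K$ is finite. There are also none if $g_\xi$ is continuous on $\mathcal X$ and no nonempty relatively open subset of $\mathcal X$ is negligible.*

The original statement has no exceptional set; its proof treats $g_\xi$ as continuous and point masses as admissible perturbations. Example 4.2 shows that for singular kernels (b) is false without such a qualification.

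### 3.2. Proof

**(a)** Given $\mu\in\mathcal M$, put $c=-M^{-1}(\xi)\int f\,d\mu$ and $\nu=\mu+\xi_c$. Then $\int f\,d\nu=0$, so (2.1) and the definition of $R$ give

$$q(\mu)=q(\nu)=\iint K\,d\nu\,d\nu\ge0 .$$

By Lemma 2.1(i), $\xi$ is universally optimal.

**(b)** Let $\eta\in\mathcal M$ be a positive measure and $c\in\mathbb R^m$. For every $t>0$, the measure $\eta+t\xi$ is a positive multiple of a design in $\Xi$. Hence Lemma 2.1 gives

$$0\le q(\eta_c+\xi_{tc})=q(\eta_c)+2t\int(c^Tf)(c^Tg)\,d\eta .$$

Letting $t\to\infty$, we obtain

$$\int(c^Tf)(c^Tg)\,d\eta\ge0.\tag{3.1}$$

Suppose first that $K$ is finite and continuous. The choice $\eta=\delta_x$ yields

$$\big(c^Tf(x)\big)\big(c^Tg(x)\big)\ge0\qquad\text{for all }c\in\mathbb R^m.\tag{3.2}$$

Write $g(x)=\gamma(x)f(x)+h$ with $h\perp f(x)$, and take $c=f(x)-sh$. Then (3.2) says that $\gamma(x)|f(x)|^2\ge s|h|^2$ for every real $s$. Thus $h=0$ and $\gamma(x)\ge0$. Finally,

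$$\int\gamma|f|^2\,d\xi=\operatorname{tr}\int gf^T\,d\xi=\operatorname{tr}\big[B(\xi,\xi)-\Lambda M(\xi)\big]=0 .$$

So $\gamma=f^Tg/|f|^2$ vanishes $\xi$-almost everywhere. Being continuous, it vanishes on $\operatorname{supp}\xi$. This completes the proof for continuous kernels.

### 3.3. Discontinuous and singular kernels

Part (a) and inequality (3.1) were proved for all kernels. Two steps in (b) used more, and we now justify them in general.

*From (3.1) to (3.2).* For $\mu\in\mathcal M$, apply (3.1) to the restriction of $|\mu|$ to the set $\{(c^Tf)(c^Tg)<0\}$. It follows that this set is negligible. Let $E$ be the union of these sets over $c\in\mathbb Q^m$, together with the set where $g$ is undefined. Then $E$ is negligible, and (3.2) holds for $x\notin E$ by continuity in $c$. As before, $g=\gamma f$ with $\gamma\ge0$ outside $E$, and $\gamma=0$ $\xi$-almost everywhere.

*From almost everywhere to the support.* Let $x\in\operatorname{supp}\xi\setminus E$. If $x$ is an atom of $\xi$, then $\gamma(x)=0$. Otherwise choose $x_n\to x$ with $g(x_n)=0$, and put $H(v,u)=R(v,u)f^T(v)f(u)$. Then $H(x_n,u)\to H(x,u)$ for all $u\ne x$.

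The function $H$ is bounded from below. Where $f^T(v)f(u)>0$, this holds because $R$ is bounded from below. The rest of $\mathcal X^2$ is compact and misses the diagonal, so $H$ is continuous and bounded there. By (2.2) and Fatou's lemma,

$$0\le\gamma(x)|f(x)|^2=\int H(x,u)\,\xi(du)\le\liminf_{n\to\infty} f^T(x_n)g(x_n)=0 .$$

It remains to check the last two sentences of the theorem. If $K$ is finite, then $E$ is empty. In the other case $\mathcal X\setminus E$ is dense and $\gamma=f^Tg/|f|^2$ is continuous. The relations $g=\gamma f$ and $\gamma\ge0$ therefore extend to $\mathcal X$, and $\gamma=0$ extends from a set of full $\xi$-measure to $\operatorname{supp}\xi$. ∎

### 3.4. Remarks

1. The proof of (a) gives $q(\mu)\ge0$ for every $\mu\in\mathcal M$. This says that any unbiased estimator $\int y\,d\mu$ of $c^T\theta$ has variance at least $c^TD(\xi)c$. We thus recover the fact that, when $g_\xi\equiv0$, no BLUE under any design improves on the LSE under $\xi$.

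2. Suppose that $\int K(x,u)f(u)\,\xi(du)=Af(x)$ for all $x$ and some matrix $A$. Multiplying by $f^T(x)$ and integrating gives $A=\Lambda$, so $g_\xi\equiv0$. In particular, $\xi$ is universally optimal whenever $f$ is a nonsingular linear transform of a vector of eigenfunctions of the integral operator defined by $K$ and $\xi$.

## 4. Examples

In both examples $m=1$ and $f\equiv1$. Hence $D(\eta)=\iint K\,d\eta\,d\eta$ and $g_\xi(x)=\int K(x,u)\,\xi(du)-D(\xi)$.

**Example 4.1** ($\gamma$ may be positive). Let $K(u,v)=uv$ on $\mathcal X=[1,2]$. Then $D(\eta)=(\int u\,d\eta)^2$ is minimized by $\xi=\delta_1$, and $g_\xi(x)=x-1$. The LSE $y(1)$ has variance $1$, whereas the unbiased estimator $2y(1)-y(2)$ has variance $0$.

**Example 4.2** (the exceptional set is needed). Let $\mathcal X=[-1,1]\cup\{5\}$ and $K(u,v)=|u-v|^{-1/2}$. This kernel is the increasing limit of the continuous covariance kernels $(N^{-1}+|u-v|)^{-1/2}$, and is among those considered by Dette, Pepelyshev and Zhigljavsky (2013a, Section 2.2).

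As a supremum of weakly continuous functionals, $D$ attains its minimum over the weakly compact set of probability measures, say at $\xi$. The minimum is finite, since $D$ is finite for the uniform distribution on $[-1,1]$. Thus $\xi$ is universally optimal and has no atoms, so it is concentrated on $[-1,1]$. Consequently,

$$g_\xi(5)\le4^{-1/2}-2^{-1/2}<0 .$$

## 5. When $g_\xi\equiv0$ is necessary

Example 4.1 shows a gap between the two parts of Theorem 3.1. Because (2.1) is an exact identity, it also applies to perturbations that the first-order condition does not detect. For many models this closes the gap.

**Theorem 5.1.** *Let $K$ be bounded, and suppose that $f(u)$ and $f(v)$ are linearly independent whenever $u\ne v$. Then $\xi\in\Xi$ is universally optimal if and only if $g_\xi\equiv0$.*

The hypothesis on $f$ holds, for instance, for $f(x)=(1,x,\dots,x^{m-1})^T$ with $m\ge2$.

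*Proof.* Let $\xi$ be universally optimal. By Theorem 3.1, it suffices to show that $\gamma(x)\le0$ for $x\notin\operatorname{supp}\xi$.

Put $e=f(x)$. For each $u\ne x$, the vectors in $e^\perp$ that are orthogonal to $f(u)$ form a proper subspace of $e^\perp$. Fubini's theorem, applied to $\xi$ and Lebesgue measure on $e^\perp$, therefore gives a vector $c\perp e$ with $c^Tf\ne0$ $\xi$-almost everywhere. For $n\in\mathbb N$ set

$$a=nc-e,\qquad b=nc+e,\qquad A_n=\{u:\ n|c^Tf(u)|\le2|e^Tf(u)|\}.$$

Then $\xi(A_n)\to0$. On $A_n$ we have $|a^Tf|\le3|e^Tf|$. Outside $A_n$ the ratio $w=a^Tf/b^Tf$ lies in $[1/3,3]$.

Fix $t>0$ and let $\eta=t\delta_x+w\,\mathbf 1_{\mathcal X\setminus A_n}\,\xi$. For large $n$ this is a positive multiple of a design in $\Xi$, because

$$M(\eta)\ge\tfrac13\int_{\mathcal X\setminus A_n}ff^T\,d\xi\longrightarrow\tfrac13M(\xi).$$

Moreover,

$$\eta_b=\mu_n+\xi_a,\qquad\text{where }\ \mu_n=t|e|^2\delta_x-\mathbf 1_{A_n}\xi_a,$$

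and $\mu_n\to t|e|^2\delta_x$ in total variation. Since $g=0$ on $\operatorname{supp}\xi$ and $a^Tg(x)=-\gamma(x)|e|^2$, Lemma 2.1 gives

$$0\le q(\eta_b)=q(\mu_n)-2t\gamma(x)|e|^4 .$$

As $R$ is bounded, $q(\mu_n)\to t^2|e|^4R(x,x)$. Hence $2\gamma(x)\le tR(x,x)$, and letting $t\to0$ finishes the proof. ∎

## References

H. Dette, A. Pepelyshev, A. Zhigljavsky (2013a). Optimal design for linear models with correlated observations. *Annals of Statistics* 41, 143–176. arXiv:1303.2863.

H. Dette, A. Pepelyshev, A. Zhigljavsky (2013b). Optimal design for linear models with correlated observations. Lecture slides, Nice, July 2013.

H. Dette, A. Pepelyshev, A. Zhigljavsky (2016). Best linear unbiased estimators in continuous time regression models. arXiv:1611.09804.

W. Dinkelbach (1967). On nonlinear fractional programming. *Management Science* 13, 492–498.

O. Frostman (1935). *Potentiel d'équilibre et capacité des ensembles.* Thesis, Lund.

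B. Fuglede (1960). On the theory of potentials in locally compact spaces. *Acta Mathematica* 103, 139–215.

U. Grenander (1950). Stochastic processes and statistical inference. *Arkiv för Matematik* 1, 195–277.

W. Kruskal (1968). When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Annals of Mathematical Statistics* 39, 70–75.

W. Näther (1985). *Effective Observation of Random Fields.* Teubner, Leipzig.

L. Pronzato, A. Zhigljavsky (2018). Bayesian quadrature and energy minimization for space-filling design. arXiv:1808.10722.

C. R. Rao (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc. Fifth Berkeley Symposium*, Vol. 1, 355–372.
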